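\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\conv}{conv}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}

\begin{document}

\title{When global contraction survives noisy data:\\ monotonic and monomial dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To enforce contractivity from data without bounding the slopes of monotonic nonlinearities, Hu, De Persis and Tesi impose a matrix equality that noisy data cannot guarantee. We ask when contractivity on the whole state space survives small noise in all the state equations, for controllers built from the dictionary of the plant. If the nonlinear part of the dictionary consists of three or more monotonic functions of distinct coordinates, with unbounded slopes, then almost no closed-loop system consistent with the data is contractive in a constant metric. Yet, for a class of dictionaries that includes these, we give a semidefinite program that returns a controller and one non-Euclidean norm in which all the consistent systems contract. It is feasible at small noise-to-signal ratios whenever the noise-free design is. Conversely, for any continuously differentiable dictionary, a common norm can exist only if the growth of the Jacobian is organized along finitely many subspaces. This gives a necessary and sufficient condition for monotonic designs of gradient type. Finally, for dictionaries of monomials, a parity test on the exponents decides between two cases: an open set of closed-loop systems contracts in the $\ell_1$ norm, or almost none contracts in any norm.
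\end{abstract}

\section{Introduction}

Direct data-driven control computes a feedback law from recorded samples, often by solving a convex program \cite{formulas,slemma}. With noisy samples, the law must work for every system that could have produced them. For linear stabilization, sufficiently small noise on rich data is harmless, because a strict Lyapunov inequality remains valid for all nearby systems.

For nonlinear systems, a valuable design goal is contractivity \cite{lohmiller,bullo}. It makes solutions forget their initial conditions under disturbances of any size, and it leads to entrainment and integral regulation. Hu, De Persis and Tesi \cite{hu} enforce it from data when the vector field is an unknown linear combination of the entries of a known dictionary. Their result for noisy data needs a bound on the Jacobian of the dictionary, and so does not cover the whole state space as soon as the dictionary contains a term like $x_1^3$. For monotonic nonlinearities, following \cite{giaccagli}, they give a second design that needs no such bound. It uses exact data and an \emph{equality} that aligns the nonlinear terms with the metric.

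Here a continuity argument is of no help, since an arbitrarily small error in the equality is multiplied by an arbitrarily large slope. It is thus natural to ask whether noise destroys the contractivity or only its certificate. We find that the answer depends on the dictionary.

{\it Contribution and related works.}
We consider contractivity on all of $\R^n$, noise that may enter every state equation and, unless otherwise stated, controllers that are linear combinations of the entries of the dictionary.
\begin{enumerate}
\item For dictionaries whose unbounded terms act as damping transversally to finitely many subspaces, we give a semidefinite program (SDP) that enforces contractivity from noisy data in an explicit norm (Theorem~\ref{thm:design}). The class contains every finite list of nondecreasing $C^1$ functions of linear forms. As the noise vanishes, the rate and the metric of the noise-free design are recovered. Constant metrics cannot achieve this in general, even if they may depend on the unknown system (Proposition~\ref{prop:metric}).
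\item For an arbitrary $C^1$ dictionary, we prove that a common norm can exist only if the growth of the Jacobian is described by finitely many subspaces (Theorem~\ref{thm:necessary}). For monotonic designs of gradient type we obtain a necessary and sufficient condition, which involves neither the plant nor the metric (Theorem~\ref{thm:iff}). A cubic gradient in $\R^3$ violates it.
\item For dictionaries of monomials, with no monotonicity assumption, we determine exactly when the contractive closed-loop systems form a set of positive measure (Theorem~\ref{thm:monomial}). Here the norm may depend on the system.
\end{enumerate}

Later regulator designs based on \cite{hu} retain the Jacobian bound \cite{harmonic,li}. The passivation approach of \cite{liuguo} cancels the nonlinearities, and its Remark~3 points out the difficulty of making an analogous equality robust. For polynomial systems, \cite{elkebir,oliveira} give sum-of-squares conditions based on quadratic or Riemannian metrics. Contraction in general norms is developed in \cite{bullo,davydov}. We are not aware of earlier work on which dictionaries allow global contractivity to tolerate noise.

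Some of our tools come from other areas. The norm in Section~\ref{sec:design} adapts a device from the theory of polyhedral Skorokhod maps and hysteresis operators \cite{dupuis,krejci}, namely a maximum of quadratic terms over intersections of subspaces. Inequality \eqref{eq:para} below is known as $\ell$-paracontractivity. For \emph{finite} families of matrices or subspaces, this property, its perturbations and the finite length of the resulting trajectories are studied in \cite{veb,kv,gunturk}. Our families of Jacobians are infinite and unbounded, and in Theorem~\ref{thm:necessary} finiteness is the conclusion. The use of even exponents and of the arithmetic--geometric mean inequality in Section~\ref{sec:monomial} is modelled on the theory of nonnegative polynomials \cite{reznick}.

{\it Outline.}
Section~\ref{sec:setup} states the problem and Section~\ref{sec:design} gives the design. Section~\ref{sec:necessary} contains the converse results and Section~\ref{sec:monomial} treats monomials. Standard facts (F1)--(F4) on logarithmic norms are collected in the Appendix.

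{\it Notation.}
We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and spectral norms, $\dist(v,L)$ for the Euclidean distance from a subspace, $e_i$ for the coordinate vectors, $\Sym(M)=M+M^\top$, and $\partial Z(x)$ for the Jacobian of $Z$. A norm $V$ induces the matrix norm $\|\cdot\|_V$ and the logarithmic norm $\mu_V(J)=\lim_{t\downarrow0}(\|I+tJ\|_V-1)/t$. The relation $f\asymp g$ means $C^{-1}g\le f\le Cg$, with $C$ independent of the state $x$ and of the vector $v$. Measure always means Lebesgue measure.

\section{Set-up and problem formulation}\label{sec:setup}

The plant is
\begin{equation}\label{eq:plant}
\dot x=AZ(x)+Bu+d,\qquad Z(x)=\begin{bmatrix}x\\Q(x)\end{bmatrix}\in\R^s,
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$ and disturbance $d\in\R^n$. The dictionary $Z$ is known and continuously differentiable, while $A$ and $B$ are unknown.

\smallskip\noindent\emph{Dataset.}
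The columns of $U_0,Z_0,X_1,D_0$ are $T$ samples of $u,Z(x),\dot x,d$, so that $X_1=AZ_0+BU_0+D_0$. The matrix $D_0$ is not measured.

\begin{assumption}\label{ass:noise}
A number $\delta>\|D_0\|$ is known.
\end{assumption}

The systems consistent with the data form the set
\[
\Sigma=\{(A',B'):\ \|X_1-A'Z_0-B'U_0\|\le\delta\},
\]
which contains $(A,B)$ in its interior.

\smallskip\noindent\emph{Problem.}
The feedback $u=KZ(x)$ gives $\dot x=FZ(x)+d$ with $F=A+BK$. We look for $K$ such that every system in $\Sigma$ becomes contractive in the following sense.

\begin{definition}
A matrix $F\in\R^{n\times s}$ is \emph{contractive} in the norm $V$, with rate $\beta>0$, if $\mu_V(F\partial Z(x))\le-\beta$ for all $x\in\R^n$. It is \emph{robustly contractive} if all the matrices in a neighbourhood of $F$ are contractive in one and the same norm.
\end{definition}

Contractivity in the constant metric $P^{-1}\succ0$, as in \cite{hu}, is the case $V(v)=|v|_P:=(v^\top P^{-1}v)^{1/2}$. Contractivity in \emph{some} norm is equivalent to the exponential convergence of solutions to one another, uniformly over all continuous disturbances; see (F4).

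The linear map $(A',B')\mapsto A'+B'K$ is onto, which has two consequences. First, if $K$ makes all of $\Sigma$ contractive in a common norm, then $A+BK$ is robustly contractive. Second, if a property holds only for a set of matrices $F$ of measure zero, then for every $K$ it fails for almost every system in $\Sigma$. In the other direction, we use the representation of \cite{cancellation}: if $Z_0G=I_s$ and $K=U_0G$, then each $(A',B')\in\Sigma$ satisfies
\begin{equation}\label{eq:rep}
A'+B'K=(X_1-D)G\quad\text{with}\quad D:=X_1-A'Z_0-B'U_0,\quad\|D\|\le\delta.
\end{equation}
All these matrices lie within $2\delta\|G\|$ of $A+BK$. Robust contractivity is therefore exactly the property that sufficiently accurate rich data can certify by a common norm.

The monotonic design of \cite[Section III-C]{hu} assumes $\Sym(S\partial Q(x))\preceq0$ for a known matrix $S$. From exact data it assigns a closed-loop matrix
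\begin{equation}\label{eq:nominal}
F_0=\begin{bmatrix}M&PS\end{bmatrix},\qquad P\succ0,\quad \Sym(MP)\prec0,
\end{equation}
which is contractive in the metric $P^{-1}$. Our first question is whether it is robustly contractive.

\section{Control design}\label{sec:design}

\subsection{A norm adapted to the dictionary}

In this section we use the following prior on $Q$.

\begin{assumption}\label{ass:Q}
We know subspaces $L_1,\dots,L_\ell$ of $\R^n$, matrices $S$ and $R_Q$, and a number $a>0$ with the following property. For each $x\in\R^n$ there are $w_1(x),\dots,w_\ell(x)\ge0$ such that, for all $v\in\R^n$,
\begin{subequations}\label{eq:Q}
\begin{align}
v^\top S\partial Q(x)v&\le\tfrac12|R_Q^\top v|^2-\textstyle\sum_iw_i(x)\dist(v,L_i)^2,\label{eq:Qa}\\
|\partial Q(x)v|&\le a\big(|v|+\textstyle\sum_iw_i(x)\dist(v,L_i)\big).\label{eq:Qb}
\end{align}
\end{subequations}
\end{assumption}

The weights need not be bounded. For instance, let $Q_i(x)=\phi_i(c_i^\top x)$ with $\phi_i'\ge0$ and unit vectors $c_i$, which may be linearly dependent. Then \eqref{eq:Q} holds with $S=-[c_1\ \cdots\ c_\ell]$, $L_i=c_i^\perp$, $w_i=\phi_i'(c_i^\top x)$, $a=1$ and $R_Q=0$. For $Q(x)=|Cx|^2Cx$ with $CC^\top=I$, it holds with $S=-C^\top$, $L_1=\ker C$, $w_1=|Cx|^2$, $a=3$ and $R_Q=0$. Globally Lipschitz entries can be appended by enlarging $a$ and $R_Q$.

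A \emph{flat} is $\R^n$ or an intersection of some of the $L_i$. The \emph{depth} $k(E)$ of a flat $E$ is the largest $k$ for which there is a chain of flats $\R^n=E_0\supsetneq\dots\supsetneq E_k=E$. Let $h$ be the largest depth. Fix $\theta>0$ such that
\begin{equation}\label{eq:theta}
\dist(v,L_i)\ge\theta\dist(v,E\cap L_i)\quad\text{for all $i$, all flats $E$ and all }v\in E.
\end{equation}
Such a $\theta$ exists because the two distances are seminorms on $E$ with the same kernel. Given $\kappa\ge1$, set
\begin{equation}\label{eq:const}
c=a\kappa(\|S\|+2),\qquad\lambda=\max\{2,2c/\theta\},\qquad\tau=\varepsilon\lambda^h,
\end{equation}
where $\varepsilon>0$ is any number for which $\tau\le1$. Put $t_0=0$ and $t_k=\varepsilon\lambda^k$ for $1\le k\le h$.

Let $\kappa^{-1}I\preceq P\preceq\kappa I$. Write $\langle p,v\rangle=p^\top P^{-1}v$, and let $\Pi_E$ be the projection onto $E$ that is orthogonal for this inner product. Define a pair of dual norms by
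\begin{equation}\label{eq:norm}
V^\circ(p)=\max_{E\text{ flat}}\sqrt{1+t_{k(E)}^2}\;|\Pi_Ep|_P,\qquad
V(v)=\max_{V^\circ(p)\le1}\langle p,v\rangle .
\end{equation}
Since $|p|_P\le V^\circ(p)\le\sqrt{1+\tau^2}\,|p|_P$, we have
\begin{equation}\label{eq:close}
V(v)\le|v|_P\le\sqrt{1+\tau^2}\,V(v).
\end{equation}
The unit ball of $V$ is obtained from an ellipsoid by slightly enlarging its sections with the flats and taking the convex hull. The resulting edges absorb the error in the equality constraint, whatever the slopes are.

\begin{lem}\label{lem:norm}
Let Assumption~\ref{ass:Q} hold, and suppose that $\|N-PS\|\le\varepsilon$ and
\begin{equation}\label{eq:riccati}
\Sym(MP)+PR_QR_Q^\top P+2\alpha P\preceq0 .
\end{equation}
Then, for every $x\in\R^n$ and every $\widetilde M\in\R^{n\times n}$,
\[
\mu_V\big(M+\widetilde M+N\partial Q(x)\big)\le-\alpha+\tau(\kappa\|MP\|+c)+2\kappa\|\widetilde MP\| .
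\]
\end{lem}

\emph{Proof.} The norm of a matrix $M$ induced by $|\cdot|_P$ is $\|P^{-1/2}MP^{1/2}\|\le\kappa\|MP\|$. By \eqref{eq:close}, $\|\widetilde M\|_V\le2\kappa\|\widetilde MP\|$, so by (F1) we may assume $\widetilde M=0$.

Let $J=M+N\partial Q(x)$, and let $J^*$ be its adjoint for $\langle\cdot,\cdot\rangle$. By duality, $\mu_V(J)=\mu_{V^\circ}(J^*)$. The directional derivative of $V^\circ$ at $p\ne0$ is that of one of the terms attaining the maximum in \eqref{eq:norm}. Let $E$ be the flat of such a term, let $k=k(E)$, and scale $p$ so that $v:=\Pi_Ep$ satisfies $|v|_P=1$. The derivative of this term in the direction $J^*p$, divided by $V^\circ(p)$, equals $\langle v,J^*p\rangle=\langle p,Jv\rangle$. By (F2), it suffices to bound this number.

Put $q=p-v$ and $\eta=\sqrt\kappa\,(\|S\|+2)\varepsilon\lambda^k$. Comparing $E$ with the flat $\R^n$ gives $1+|q|_P^2\le1+t_k^2$, that is, $|q|_P\le t_k$. We claim that, for each $i$,
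\begin{equation}\label{eq:dich}
\dist(v,L_i)=0\quad\text{or}\quad\dist(v,L_i)\ge a\eta .
\end{equation}
The first alternative holds if $E\subseteq L_i$. Otherwise $E'=E\cap L_i$ has depth at least $k+1$, and comparing $E$ with $E'$ gives $(1+t_{k+1}^2)|\Pi_{E'}v|_P^2\le1+t_k^2$. Since $2t_k\le t_{k+1}\le1$,
\[
|v-\Pi_{E'}v|_P^2\ge\frac{t_{k+1}^2-t_k^2}{1+t_{k+1}^2}\ge\frac{t_{k+1}^2}{4}.
\]
By \eqref{eq:theta} and \eqref{eq:const}, $\dist(v,L_i)\ge\theta t_{k+1}/(2\sqrt\kappa)\ge a\eta$. This proves \eqref{eq:dich}.

Now $\langle p,N\partial Q(x)v\rangle=v^\top S\partial Q(x)v+z^\top\partial Q(x)v$, where $z=S^\top q+(N-PS)^\top P^{-1}p$. We have $|z|\le\sqrt\kappa\,(\|S\|t_k+\sqrt2\,\varepsilon)\le\eta$. Hence \eqref{eq:Q} gives
\[
\langle p,N\partial Q(x)v\rangle\le\tfrac12|R_Q^\top v|^2+a\eta|v|-\sum_iw_i(x)\dist(v,L_i)\big(\dist(v,L_i)-a\eta\big).
\]
The sum is nonnegative by \eqref{eq:dich}, and $a\eta|v|\le c\tau$. Finally, \eqref{eq:riccati} gives
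\[
\langle p,Mv\rangle=\langle v,Mv\rangle+\langle q,Mv\rangle\le-\alpha-\tfrac12|R_Q^\top v|^2+\tau\kappa\|MP\|.
\]
Adding the last two displays proves the lemma. \qedp

\subsection{Contractivity from noisy data}

The lemma allows us to replace the equality constraint by an inequality.

\begin{theorem}\label{thm:design}
Let Assumptions~\ref{ass:noise} and~\ref{ass:Q} hold. Fix $\alpha>0$, and fix $\kappa,\varepsilon$ as in \eqref{eq:const}. Consider the following SDP in $P=P^\top$, $Y_1\in\R^{T\times n}$, $G_2\in\R^{T\times(s-n)}$ and $\beta>0$:
\begin{subequations}\label{eq:SDP}
\begin{align}
&\kappa^{-1}I\preceq P\preceq\kappa I,\qquad
Z_0\begin{bmatrix}Y_1&G_2\end{bmatrix}=\begin{bmatrix}P&0\\0&I_{s-n}\end{bmatrix},\label{eq:SDPa}\\
&\begin{bmatrix}\Sym(X_1Y_1)+2\alpha P&PR_Q\\R_Q^\top P&-I\end{bmatrix}\preceq0,\label{eq:SDPb}\\
&\|X_1G_2-PS\|+\delta\|G_2\|\le\varepsilon,\label{eq:SDPc}\\
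&\tau(\kappa\|X_1Y_1\|+c)+2\kappa\delta\|Y_1\|\le\alpha-\beta.\label{eq:SDPd}
\end{align}
\end{subequations}
If it is feasible, then $K=U_0[\,Y_1P^{-1}\ \ G_2\,]$ makes $A'+B'K$ contractive with rate $\beta$ in the norm \eqref{eq:norm}, for every $(A',B')\in\Sigma$.
\end{theorem}

\emph{Proof.} By \eqref{eq:SDPa} and \eqref{eq:rep}, $A'+B'K=[\,M+\widetilde M\ \ N\,]$ with $M=X_1Y_1P^{-1}$, $\widetilde M=-DY_1P^{-1}$ and $N=(X_1-D)G_2$. A Schur complement turns \eqref{eq:SDPb} into \eqref{eq:riccati}, and \eqref{eq:SDPc} gives $\|N-PS\|\le\varepsilon$. The bound of Lemma~\ref{lem:norm} is at most $-\beta$ by \eqref{eq:SDPd}. \qedp

\subsection{Discussion}

\subsubsection*{Feasibility of \eqref{eq:SDP}}
Under Assumption~\ref{ass:Q}, every noise-free design persists under small noise.

\begin{corollary}\label{cor:feas}
Let Assumptions~\ref{ass:noise} and~\ref{ass:Q} hold. Let $F_0=[\,M\ \ PS\,]$, where $P\succ0$ and \eqref{eq:riccati} holds with $\alpha_0>0$ in place of $\alpha$. For each $\beta\in(0,\alpha_0)$ there are $\alpha,\kappa,\varepsilon$ and $\rho>0$, independent of the data, such that \eqref{eq:SDP} is feasible with these $P$ and $\beta$ whenever some $G$ satisfies
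\begin{equation}\label{eq:snr}
Z_0G=I_s,\qquad\|A+BU_0G-F_0\|+\delta\|G\|\le\rho .
\end{equation}
Moreover, $\tau$ can be chosen arbitrarily small.
\end{corollary}

\emph{Proof.} Take $\alpha\in(\beta,\alpha_0)$, take $\kappa$ with $\kappa^{-1}I\preceq P\preceq\kappa I$, and take $\varepsilon$ so small that $\tau\le1$ and $\tau(\kappa\|MP\|+c)<\alpha-\beta$. Write $G=[\,G_1\ G_2\,]$ and set $Y_1=G_1P$, so that \eqref{eq:SDPa} holds. By \eqref{eq:snr}, $\|X_1G-F_0\|\le\rho$. Thus each of $\|X_1Y_1-MP\|$, $\|X_1G_2-PS\|$, $\delta\|Y_1\|$ and $\delta\|G_2\|$ is at most $\kappa\rho$. When these four numbers vanish, \eqref{eq:SDPb}--\eqref{eq:SDPd} hold strictly. Hence they hold for small $\rho$. \qedp

\smallskip
In particular, suppose $F_0=A+BK$ and $[\,U_0^\top\ Z_0^\top\,]^\top$ has full row rank. Then \eqref{eq:snr} holds once $\delta$ is small relative to the least singular value of that matrix. The tolerance $\varepsilon=\tau\lambda^{-h}$ decreases exponentially with the depth, and we do not claim that it is optimal.

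\subsubsection*{On asymptotic properties}
By (F4), the closed loop is incrementally input-to-state stable, has a globally exponentially stable equilibrium for each constant $d$, and entrains to periodic $d$. By \eqref{eq:close}, two solutions driven by the same $d$ satisfy
\[
|x(t)-x'(t)|_P\le\sqrt{1+\tau^2}\,e^{-\beta t}|x(0)-x'(0)|_P .
\]
So, in the original metric, the noise costs only a small overshoot and a small part of the rate.

\subsection{Comparison with constant metrics and an example}

In general the overshoot cannot be removed by choosing another constant metric.

\begin{proposition}\label{prop:metric}
Let $Q(x)=(\phi_1(x_1),\dots,\phi_\ell(x_\ell))$, where $1\le\ell\le n$ and each $\phi_i'$ is nonnegative and unbounded.
\begin{enumerate}
\item[(i)] If $n\ge2$, the matrices $F$ that are contractive in a given constant metric form a set of measure zero.
\item[(ii)] If $\ell\ge3$, so do the matrices that are contractive in some constant metric.
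\item[(iii)] If $\ell=n>m$ and $\binom{n-m}{2}\ge n$, then for almost every $(A,B)$ no $C^1$ feedback $u=k(x)$ makes \eqref{eq:plant} contractive on $\R^n$ in a constant metric.
\end{enumerate}
\end{proposition}

\emph{Proof.} If $\Sym(yz^\top)\preceq0$ and $y\ne0$, then $z$ is a multiple of $y$. Let $F=[\,M\ N\,]$ be contractive in the metric $P^{-1}$. Divide $\Sym(F\partial Z(x)P)\preceq0$ by $\phi_i'(x_i)$ and let this slope tend to infinity, with the other coordinates fixed. We get $\Sym(Ne_i(Pe_i)^\top)\preceq0$, so $Ne_i=\nu_iPe_i$ for a scalar $\nu_i$. This proves (i). Since $P$ is symmetric, it also gives $N_{12}N_{23}N_{31}=N_{21}N_{32}N_{13}$ when $\ell\ge3$, which proves (ii).

For (iii), write $A=[\,\overline A\ \hat A\,]$ and $B=[\,B_1^\top\ B_2^\top\,]^\top$, with $\hat A$ and $B_2$ square. We may assume that $B_2$ is invertible. Then $\Lambda=[\,I_{n-m}\ \ {-B_1B_2^{-1}}\,]$ satisfies $\Lambda B=0$. Put $y_i=\Lambda\hat Ae_i$ and $z_i=\Lambda e_i$, and suppose that the $n$ matrices $y_iz_i^\top-z_iy_i^\top$ are linearly independent. Contractivity under any feedback implies $\Sym(\Lambda A\partial Z(x)P\Lambda^\top)\preceq0$, and as above $\Lambda Pe_i=\nu_iy_i$ for some scalars $\nu_i$. Hence $\Lambda P\Lambda^\top=\sum_i\nu_iy_iz_i^\top$. Symmetry forces all the $\nu_i$ to vanish, which contradicts $P\succ0$.

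The independence fails only on the zero set of a rational function of $(A,B)$, so it remains to find one instance in which it holds. Let $\{y_i,z_i\}$ be $n$ different pairs of coordinate vectors of $\R^{n-m}$. Perturb them slightly so that $z_1,\dots,z_{n-m}$ form a basis, and then apply the linear map that sends this basis to the standard one. Independence is preserved, and the resulting vectors come from some $(\hat A,B)$. \qedp

\smallskip
Part (iii) applies, for example, when $n=5$, $m=1$ and $\phi_i(x_i)=x_i^3$. By Corollary~\ref{cor:feas}, there is then an open set of plants for which \eqref{eq:SDP} succeeds on accurate enough noisy data, although almost none of them can be made contractive in a constant metric even when the model is known.

\begin{example}\label{ex:surge}
Consider the surge model $\dot x_1=-x_2-\frac32x_1^2-\frac12x_1^3$, $\dot x_2=u$, with $Q(x)=(x_1^2,x_1^3)$. In \cite[Example 2]{hu} it is made contractive on the strip $|x_1|\le1$ from exact data. Assumption~\ref{ass:Q} holds with
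\[
S=-e_1\begin{bmatrix}\frac32&\frac12\end{bmatrix},\quad L_1=e_1^\perp,\quad w_1=\tfrac12x_1^2,\quad R_Q=\tfrac3{\sqrt2}e_1,\quad a=8,
\]
because $-3x_1-\frac32x_1^2\le\frac94-\frac12x_1^2$ and $2|x_1|+3x_1^2\le1+4x_1^2$. The gain $K=[\,6\ \ {-5}\ \ {-\frac92}\ \ {-\frac32}\,]$ gives $F_0=[\,M\ \ PS\,]$ with $P=\left[\begin{smallmatrix}1&3\\3&10\end{smallmatrix}\right]$. With $z=v_2-3v_1$ we have $|v|_P^2=v_1^2+z^2$ and
\[
v^\top P^{-1}Mv+\tfrac12|R_Q^\top v|^2=-\tfrac34v_1^2-v_1z-2z^2\le-\tfrac12|v|_P^2 .
\]
Thus Corollary~\ref{cor:feas} applies with $\alpha_0=\frac12$ and gives contractivity on $\R^2$ from noisy data. No constant metric serves all of $\Sigma$, since the column of $F$ that multiplies $x_1^3$ would have to be parallel to $Pe_1$.

A norm chosen by hand gives a concrete margin. The variational equations are $\dot v_1=-gv_1-z$ and $\dot z=-2z$, with $g=\frac32(1+(x_1+1)^2)$. Take $V(v)=|v_1|+|z|\le\sqrt{17}\,|v|$. From $g\ge\frac32$ and $x_1^2\le\frac43g$ we get
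\[
|\partial Z(x)v|\le|z|+(10+4x_1^2+9x_1^4)^{1/2}|v_1|\le|z|+5g|v_1| .
\]
If $\|F-F_0\|\le0.04$, the derivative of $V$ along $F\partial Z(x)v$ is therefore at most
$-g|v_1|-|z|+0.165(|z|+5g|v_1|)\le-\frac14V(v)$. Every such $F$ is contractive with rate $\frac14$.
\end{example}

\section{Dictionaries that admit a common norm}\label{sec:necessary}

The finitely many subspaces of Assumption~\ref{ass:Q} may look like an artefact of our construction. We now show that they are forced, whatever the dictionary and the norm.

\subsection{A necessary condition}

\begin{definition}
The dictionary $Z$ is \emph{finitely stiff} if there are proper subspaces $L_1,\dots,L_\ell$ of $\R^n$ and functions $w_i\ge0$ such that
\begin{equation}\label{eq:stiff}
|\partial Z(x)v|\asymp\textstyle\sum_iw_i(x)\dist(v,L_i),\qquad x,v\in\R^n .
\end{equation}
\end{definition}

A globally Lipschitz dictionary is finitely stiff, with $L_1=\{0\}$. In general, \eqref{eq:stiff} permits any growth of the Jacobian, but the directions in which it is comparatively small must come from a finite list.

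\begin{theorem}\label{thm:necessary}
Let $Z$ be any dictionary as in \eqref{eq:plant}. If $F$ is robustly contractive, then $Z$ is finitely stiff and $|F\partial Z(x)v|\asymp|\partial Z(x)v|$.
\end{theorem}

\emph{Proof.} Let all $F'$ with $\|F'-F\|\le\rho$ be contractive in $V$, scaled so that $|v|\le V(v)\le b|v|$. Let $J=F\partial Z(x)$, $v\ne0$ and $z=\partial Z(x)v\neq0$, and let $p$ be a subgradient of $V$ at $v$. Then $1\le|p|\le b$. Applying (F2) to $F'=F+\rho pz^\top/(|p||z|)$ gives $p^\top Jv\le-\rho|p||z|$. Hence $\rho|z|\le|Jv|\le\|F\||z|$, which is the second claim. It also follows that $J$ is invertible and that, with $\eta=\rho/\|F\|$,
\begin{equation}\label{eq:cone}
p^\top Jv\le-\eta|Jv|\quad\text{for all $v\ne0$ and all subgradients $p$ of $V$ at $v$.}
\end{equation}
Let $\mathcal J$ be the cone of invertible matrices that satisfy \eqref{eq:cone}. We prove that $|Jv|$ has the form \eqref{eq:stiff}, uniformly over $J\in\mathcal J$.

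For $J\in\mathcal J$, testing $y-Jy$ against a subgradient at $y$ gives $V(y-Jy)\ge V(y)+\eta|Jy|$. Thus $R=(I-J)^{-1}$ exists and satisfies
\begin{equation}\label{eq:para}
V(Rv)+\eta|v-Rv|\le V(v)\quad\text{for all }v .
\end{equation}

\emph{Step 1: the projections that satisfy \eqref{eq:para} have finitely many images.}
Let $\Pi,\Pi'$ be two such projections, let $v\in\im\Pi$, and put $y=v-\Pi'v$. Then $V(\Pi\Pi'v)\le V(v)-\eta|y|$ and $v-\Pi\Pi'v=(\Pi-\Pi')y$. Therefore
\[
\eta|y|\le V(v-\Pi\Pi'v)\le b\|\Pi-\Pi'\|\,|y| .
\]
If $\|\Pi-\Pi'\|<\eta/b$, then $y=0$, and by symmetry the two images coincide. The projections in question form a bounded set, so their images form a finite set $\mathcal L$.

\emph{Step 2: a large gap in the singular values selects a member of $\mathcal L$.}
Let $\sigma_1\le\dots\le\sigma_n$ be the singular values of $J$. We claim that there is $C\ge1$ such that, whenever $J\in\mathcal J$ and $\sigma_{j+1}>C\sigma_j$, some $L^j\in\mathcal L$ of dimension $j$ satisfies
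\begin{equation}\label{eq:slow}
|Jv|\le C\sigma_j|v|\quad\text{for all }v\in L^j .
\end{equation}
Otherwise, for some fixed $j$, there are counterexamples $J_k$ with constants $C_k\to\infty$. Rescale them so that $\sigma_j(J_k)\to0$ and $\sigma_{j+1}(J_k)\to\infty$. Let $\mathcal S_k$ be the span of the first $j$ right singular vectors, let $\mathcal T_k=J_k\mathcal S_k^\perp$, and let $R_k=(I-J_k)^{-1}$. Along a subsequence, $\mathcal S_k\to L$, $\mathcal T_k\to\mathcal T$ and $R_k\to\Pi$.

For bounded $v_k\in\mathcal S_k$ we have $R_kv_k-v_k=R_kJ_kv_k\to0$. For bounded $y_k\in\mathcal T_k$ we have $R_ky_k=(R_k-I)J_k^{-1}y_k\to0$. So $\Pi$ is the identity on $L$ and vanishes on $\mathcal T$. As their dimensions add up to $n$, $\Pi$ is the projection onto $L$ along $\mathcal T$. It inherits \eqref{eq:para}, and hence $L\in\mathcal L$.

By the choice of $J_k$, there are unit vectors $v_k\in L$ with $|J_kv_k|>C_k\sigma_j(J_k)$. Since $\dist(J_kv_k,\mathcal T_k)\le\sigma_j(J_k)$, the unit vectors $y_k=J_kv_k/|J_kv_k|$ satisfy $\Pi y_k\to0$. Let $p_k$ be a subgradient of $V$ at $v_k$. Then $\Pi^\top p_k$ is one as well, because $\Pi$ is nonexpansive and fixes $v_k$. By \eqref{eq:cone}, $p_k^\top\Pi y_k\le-\eta$. This contradicts $|p_k|\le b$ and $\Pi y_k\to0$.

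\emph{Step 3: the selected subspaces are nested.}
Choose $\zeta\in(0,1]$ such that, whenever $L,L'\in\mathcal L$ and $L\not\subseteq L'$, some unit vector of $L$ is at distance at least $\zeta$ from $L'$. Fix $J\in\mathcal J$, put $\Gamma=2C/\zeta$, and call $j<n$ a \emph{gap} if $\sigma_{j+1}>\Gamma\sigma_j$. Let $\mathcal S^j$ be the span of the first $j$ right singular vectors of $J$. At a gap, each unit vector $v\in L^j$ satisfies
\[
\dist(v,\mathcal S^j)\le|Jv|/\sigma_{j+1}<\zeta/2 .
\]
Since the dimensions agree, the same bound holds with $L^j$ and $\mathcal S^j$ exchanged. For gaps $j<j'$ we have $\mathcal S^j\subset\mathcal S^{j'}$, so each unit vector of $L^j$ is at distance less than $\zeta$ from $L^{j'}$. Hence $L^j\subset L^{j'}$.

\emph{Step 4: conclusion.}
Take an orthonormal basis $u_1,\dots,u_n$ such that $u_1,\dots,u_j$ span $L^j$ at each gap $j$. Let $\hat\sigma_i=\sigma_j$, where $j$ is the first gap with $j\ge i$, or $j=n$ if there is none. Then $\sigma_i\le\hat\sigma_i\le\Gamma^n\sigma_i$. Set $W=\sum_i\hat\sigma_iu_iu_i^\top$. By \eqref{eq:slow}, $\|JW^{-1}\|\le C\sqrt n$, while $|\det(JW^{-1})|\ge\Gamma^{-n^2}$. So the inverse of $JW^{-1}$ is also bounded uniformly in $J$, and $|Jv|\asymp|Wv|$.

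The $\hat\sigma_i$ are nondecreasing and change only after gaps. Thus $W=\sum_Lw_L\Pi_L^\perp$ with $w_L\ge0$, where $L$ runs over $\{0\}$ and the $L^j$, and $\Pi_L^\perp$ is the Euclidean orthogonal projection onto $L^\perp$. These projections commute, so
\begin{equation}\label{eq:W}
\max_Lw_L\dist(v,L)\le|Wv|\le\textstyle\sum_Lw_L\dist(v,L).
\end{equation}
This gives \eqref{eq:stiff}, with subspaces from the finite set $\mathcal L\cup\{\{0\}\}$. \qedp

\subsection{An exact condition for monotonic designs of gradient type}

When the monotonic nonlinearity derives from a convex potential, the necessary and the sufficient conditions coincide.

\begin{theorem}\label{thm:iff}
Suppose that $S\partial Q(x)$ is symmetric and negative semidefinite for all $x$, and let $F_0$ satisfy \eqref{eq:nominal}. The following are equivalent.
\begin{enumerate}
\item[(i)] $F_0$ is robustly contractive.
\item[(ii)] $Z$ is finitely stiff, and $|\partial Q(x)v|\le C(|v|+|S\partial Q(x)v|)$ for some $C$ and all $x,v$.
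\item[(iii)] For each $r\in(0,1]$, the inequalities \eqref{eq:Q} hold with the given $S$, with $R_Q=rI$, and with suitable $L_i$, $w_i$ and $a$.
\end{enumerate}
\end{theorem}

\emph{Proof.} Theorem~\ref{thm:necessary} gives (i)$\Rightarrow$(ii), because $F_0\partial Z(x)v=Mv+PS\partial Q(x)v$. If (iii) holds, choose $r$ and $\alpha$ so small that \eqref{eq:riccati} holds, and then take $\varepsilon$ small. Lemma~\ref{lem:norm} gives (i).

Assume (ii). At a given $x$, order the terms of \eqref{eq:stiff} so that $w_1\ge\dots\ge w_\ell$, and put $E_i=L_1\cap\dots\cap L_i$. For a constant $C'$ that depends only on the subspaces,
\[
\dist(v,L_i)\le\dist(v,E_i)\le C'\textstyle\sum_{j\le i}\dist(v,L_j).
\]
Because the weights are ordered, \eqref{eq:stiff} remains true with $E_i$ in place of $L_i$. The $E_i$ are nested, so as in \eqref{eq:W} the matrix $W=\sum_iw_i\Pi_{E_i}^\perp$ satisfies $|Wv|\asymp|\partial Z(x)v|$.

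The matrix $H=I-S\partial Q(x)\succ0$ satisfies $|Hv|^2\ge|v|^2+|S\partial Q(x)v|^2$. By (ii), $H^2\succeq\eta^2W^2$ for some $\eta>0$ independent of $x$. The square root is operator monotone, so $H\succeq\eta W$. With $t=r^2/2\le1$ we obtain
\[
v^\top S\partial Q(x)v\le t\,v^\top S\partial Q(x)v=t|v|^2-t\,v^\top Hv\le\tfrac12r^2|v|^2-t\eta\textstyle\sum_iw_i\dist(v,E_i)^2 .
\]
This is \eqref{eq:Qa} for the finite family of intersections of the $L_i$, with weights $t\eta w_i$. Inequality \eqref{eq:Qb} follows from \eqref{eq:stiff}. \qedp

\smallskip
Condition (ii) involves neither $M$ nor $P$. Hence, for given $Q$ and $S$ of gradient type, either every design \eqref{eq:nominal} is robustly contractive, and can be certified by \eqref{eq:SDP} at small noise, or none is.

\begin{example}
On $\R^3$, put $r=(x_1^2+x_2^2)^{1/2}$ and
\[
\Phi(x)=\tfrac14(r^4+6r^2x_3^2+x_3^4)=\tfrac18\big((r+x_3)^4+(r-x_3)^4\big).
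\]
This quartic is convex, since it is convex in $(r,x_3)$ and nondecreasing in $r\ge0$. So the monotonic design applies to $Q=\nabla\Phi$ with $S=-I$, and the inequality in (ii) is trivial. However, $Z$ is not finitely stiff. If it were, we could set $x=t\bar x$ in \eqref{eq:stiff}, divide by $t^2$ and let $t\to\infty$ along a subsequence. This would show that $\ker\nabla^2\Phi(\bar x)$ is an intersection of some of the $L_i$. But at $\bar x=(\cos\psi,\sin\psi,1)$ the kernel is the line through $(\cos\psi,\sin\psi,-1)$, and there are infinitely many such lines. For this dictionary no matrix $F$ is robustly contractive.
\end{example}

\section{Dictionaries of monomials}\label{sec:monomial}

Theorem~\ref{thm:necessary} does not exclude that each consistent system contracts in a norm of its own. For monomials we can decide this case too, and the test is a finite collection of linear programs.

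Let the entries of $Z$ be the monomials $x^\nu$, where $\nu$ ranges over a finite set $\mathcal E$ of nonzero vectors of nonnegative integers that contains $e_1,\dots,e_n$. Let $\mathcal E_i$ be the set of $\nu\in\mathcal E$ whose $i$th entry is odd and whose other entries are even. The test is
\begin{equation}\label{eq:parity}
\nu\in\conv\mathcal E_i\quad\text{for all $i$ and all $\nu\in\mathcal E$ with }\nu_i>0 .
\end{equation}

\begin{theorem}\label{thm:monomial}
Let $Z$ be a dictionary of monomials as above.
\begin{enumerate}
\item[(i)] If \eqref{eq:parity} holds, a nonempty open set of matrices $F$ is contractive in the $\ell_1$ norm.
\item[(ii)] If \eqref{eq:parity} fails, the matrices $F$ that are contractive in some norm form a set of measure zero. Hence, under Assumption~\ref{ass:noise} and for every gain $K$, almost every $(A',B')\in\Sigma$ gives a matrix $A'+B'K$ that is contractive in no norm.
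\end{enumerate}
\end{theorem}

\emph{Proof of (i).} For $t\ge1$ define $f=FZ$ and $g_1,\dots,g_n$ by
\[
f_i(x)=-\sum_{\xi\in\mathcal E_i}t^{|\xi|^2}x^\xi,\qquad g_i(x)=\sum_{\xi\in\mathcal E_i}t^{|\xi|^2}x^{\xi-e_i}.
\]
All the terms of $g_i$ are nonnegative, and $-\partial f_i/\partial x_i\ge g_i\ge1$. Let $\nu\in\mathcal E\setminus\mathcal E_i$ with $\nu_i>0$, and write it as a convex combination $\sum_{\xi\in\mathcal E_i}\lambda_\xi\xi$. By strict convexity, $\eta:=\sum_\xi\lambda_\xi|\xi|^2-|\nu|^2>0$. The weighted arithmetic--geometric mean inequality gives
\[
t^{|\nu|^2}|x^{\nu-e_i}|\le t^{-\eta}g_i(x).
\]
For large $t$ it follows that $\sum_{j\ne i}|\partial f_j/\partial x_i|\le g_i/2$, and that $|\partial Z(x)e_i|\le Cg_i$ for some $C$. The logarithmic norm for $\ell_1$ is $\max_i(J_{ii}+\sum_{j\ne i}|J_{ji}|)$. For $J=F'\partial Z(x)$ it is therefore at most $-1/4$ whenever $\sqrt n\,C\|F'-F\|\le1/4$. \qedp

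\smallskip
\emph{Proof of (ii).} Let $F_\nu$ be the column of $F$ that multiplies $x^\nu$, so that
\[
J(x):=F\partial Z(x)=\sum_{(\nu,l):\,\nu_l>0}\nu_l\,x^{\nu-e_l}F_\nu e_l^\top .
\]
We discard two sets of measure zero. First, we assume that all the square minors of $F$ are nonzero. For $\mathcal K\subseteq\{1,\dots,n\}$ and $\mathcal I\subseteq\mathcal E$ of equal size, there is then a projection $\Pi_{\mathcal K,\mathcal I}$ onto $\{v:v_k=0\text{ for }k\in\mathcal K\}$ along the span of $\{F_\nu:\nu\in\mathcal I\}$. Second, we assume that
\begin{equation}\label{eq:trace}
\sum_{l\in\mathcal B}(\gamma_l+1)\,e_l^\top\Pi_{\mathcal K,\mathcal I}F_{\gamma+e_l}\ne0,\qquad
\mathcal B:=\{l\notin\mathcal K:\gamma+e_l\in\mathcal E\setminus\mathcal I\},
\end{equation}
for all such $\mathcal K,\mathcal I$ and all nonnegative integer vectors $\gamma$ with $\mathcal B\ne\emptyset$. These are finitely many rational functions of $F$. None is identically zero, since the $l$th entry of $F_{\gamma+e_l}$ appears with coefficient $\gamma_l+1$.

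Suppose that such an $F$ is contractive in a norm $V$. We derive a contradiction.

For $\omega\in\R^n$, call $\omega^\top\nu$ the \emph{weight} of $\nu$. Call $\omega$ \emph{generic} if distinct vectors among the $\nu$ and the $\nu-e_l$, for $\nu\in\mathcal E$, have distinct weights. For generic $\omega$, let $\nu^l$ be the heaviest element of $\mathcal E_l$.

\emph{Step 1: elimination of the fast directions.} We claim that, for generic $\omega$ and $\nu\in\mathcal E$,
\begin{equation}\label{eq:claim}
\nu_i>0\ \text{ and }\ \omega^\top\nu>\omega^\top\nu^i\quad\Longrightarrow\quad\nu=\nu^j\ \text{ for some $j$ with }\omega_j<\omega_i .
\end{equation}
Starting from $\mathcal K=\emptyset$, we enlarge $\mathcal K$ in stages. At each stage we put $\mathcal I=\{\nu^k:k\in\mathcal K\}$, and we maintain the property that $\Pi=\Pi_{\mathcal K,\mathcal I}$ is nonexpansive for $V$. Call a pair $(\nu,l)$ \emph{active} if $\nu\notin\mathcal I$, $l\notin\mathcal K$ and $\nu_l>0$. The pair $(\nu^l,l)$ is active for each $l\notin\mathcal K$. Only active pairs contribute to the restriction of $\Pi J(x)$ to $\im\Pi$, and this restriction has nonpositive logarithmic norm by (F3).

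Let $\gamma$ be the heaviest of the vectors $\nu-e_l$ over the active pairs, and let $\mathcal B$ be as in \eqref{eq:trace}. Take $\sigma\in\{-1,1\}^n$, set $x_k=\sigma_kt^{\omega_k}$, divide by $t^{\omega^\top\gamma}$ and let $t\to\infty$. We find that $\mu_V(\sigma^\gamma H)\le0$ on $\im\Pi$, where
\[
H=\sum_{l\in\mathcal B}(\gamma_l+1)\,\Pi F_{\gamma+e_l}e_l^\top .
\]
If $\gamma$ had an odd entry, this would hold for both $H$ and $-H$. The trace of $H$ would then vanish, contrary to \eqref{eq:trace}. So all the entries of $\gamma$ are even, and by maximality $\gamma+e_l=\nu^l$ for $l\in\mathcal B$.

The vectors $\Pi F_{\nu^l}$, $l\in\mathcal B$, are independent, so the kernel of $H$ in $\im\Pi$ is given by $v_l=0$ for $l\in\mathcal B$. By (F3), the projection of $\im\Pi$ onto this kernel along $\im H$ is nonexpansive. Its composition with $\Pi$ is the projection that corresponds to $\mathcal K\cup\mathcal B$. We replace $\mathcal K$ by $\mathcal K\cup\mathcal B$ and repeat until all the indices are used.

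Now let $\nu$ satisfy the premise of \eqref{eq:claim}. At the stage where $i$ is added, the pair $(\nu,i)$ cannot be active, since $\nu-e_i$ is heavier than $\nu^i-e_i$. Hence $\nu=\nu^j$ for an index $j$ added at an earlier stage. At that stage $(\nu,i)$ was active, so $\nu-e_j$ is heavier than $\nu-e_i$. This proves \eqref{eq:claim}.

\emph{Step 2: choice of the weights.}
Since \eqref{eq:parity} fails, there are $i$ and $\nu\notin\conv\mathcal E_i$ with $\nu_i>0$. By separation, some generic $\omega^0$ makes $\nu$ heavier than every element of $\mathcal E_i$. By \eqref{eq:claim}, $\nu\in\mathcal E_j$ for some $j\ne i$, and $j$ is determined by the parity of $\nu$. For $r\ge0$ put
\[
\omega(r)=\omega^0+r(\nu_ie_j-\nu_je_i),\qquad g(r)=\max_{\xi\in\mathcal E_i}\omega(r)^\top\xi .
\]
All but finitely many $\omega(r)$ are generic. The weight of $\nu$ does not depend on $r$, whereas $\omega_j(r)-\omega_i(r)\to\infty$. By \eqref{eq:claim}, $g(r)$ cannot stay below the weight of $\nu$ for all $r$. Just before it first reaches that weight, the piecewise affine function $g$ has positive slope. Fix a generic $\omega=\omega(r)$ there and put $\xi=\nu^i$. Then $\nu=\nu^j$ is heavier than $\xi$, and
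\begin{equation}\label{eq:orient}
\nu_i\xi_j>\nu_j\xi_i>0 .
\end{equation}

\emph{Step 3: a singular average of Jacobians.}
For $b\in[-1,1]$ and $x_k=t^{\omega_k}$, set
\[
J_b=2^{-n}\sum_{\sigma\in\{-1,1\}^n}(1+b\sigma_i\sigma_j)\,J(\sigma_1x_1,\dots,\sigma_nx_n).
\]
This is a convex combination of Jacobians, so $\mu_V(J_b)<0$ and $\det J_b\ne0$. The vector $x_lJ_be_l$ is a sum of terms $\pi_lx^\pi F_\pi$ with $\pi\in\mathcal E$. A term has coefficient $1$ if $\pi\in\mathcal E_l$, coefficient $b$ if $\pi\equiv e_l+e_i+e_j$ modulo $2$, and coefficient $0$ otherwise.

For $l\ne i,j$, an exponent of the second kind has three odd entries, so by \eqref{eq:claim} it is lighter than $\nu^l$. Thus $x_lJ_be_l/x^{\nu^l}$ tends to a positive multiple of $F_{\nu^l}$, independent of $b$, as $t\to\infty$.

Columns $i$ and $j$ involve only exponents in $\mathcal E_i\cup\mathcal E_j$. The heaviest of these is $\nu$; let $\nu'$ be the second heaviest. Expand the determinant in these two columns. Terms that use the same exponent twice vanish. So, after division by a power of $t$, $\det J_b$ tends to $C\Delta(b)$, where $C\ne0$ is a multiple of a minor of $F$ and $\Delta(b)$ is the $2\times2$ determinant of the coefficients of $x^\nu F_\nu$ and $x^{\nu'}F_{\nu'}$ in the two columns. There are two cases.
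\begin{itemize}
\item If $\nu'=\xi$, then $\Delta(b)=\nu_j\xi_i-b^2\nu_i\xi_j$. By \eqref{eq:orient}, $\Delta(0)>0>\Delta(1)$.
\item Otherwise $\nu'\in\mathcal E_j\setminus\{\nu^j\}$ is heavier than $\xi$, so $\nu_i'=0$ by \eqref{eq:claim}. Then $\Delta(b)=-b\nu_i\nu_j'$, and $\Delta(-1)>0>\Delta(1)$.
\end{itemize}
In both cases, for large $t$, the function $b\mapsto\det J_b$ changes sign on $[-1,1]$. It therefore has a zero, which is a contradiction. \qedp

\begin{example}
The dictionary of all monomials of degree $1$ to $q$ passes the test \eqref{eq:parity} exactly when $q$ is odd. Indeed, for odd $q$ each $\nu$ with $\nu_i>0$ lies in the simplex with vertices $e_i$ and $e_i+(q-1)e_k$, $k=1,\dots,n$, while for even $q$ we have $qe_i\notin\conv\mathcal E_i$.

The dictionary of Example~\ref{ex:surge} passes the test, and still does after adding $x_2^2$ and $x_2^3$ as in \cite{hu}. It fails once $x_1x_2$ is added. Thus one superfluous monomial can exclude global contractivity at every positive noise level, even though its true coefficient is zero.

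Monotonicity does not prevent this failure. The polynomial $\Phi=x_1^4+x_1^2x_2^4+x_2^8$ is convex, since the diagonal entries of its Hessian are nonnegative and their product is at least $672x_1^2x_2^6\ge(8x_1x_2^3)^2$. So the monotonic design applies to the monomials of $\nabla\Phi$, namely $Q=(x_1^3,\,x_1x_2^4,\,x_1^2x_2^3,\,x_2^7)$. But $2\xi_1+\xi_2\le6$ for all $\xi\in\mathcal E_1$, and the exponent $(2,3)$ violates this bound.
\end{example}

\section{Conclusions}

For nondecreasing functions of finitely many linear forms, small noise can remove every constant metric from the monotonic design, but it does not remove contractivity. An SDP certifies the latter in a norm close to the nominal one. For monotonic designs of gradient type we have characterized when a common norm exists, and for monomials we have characterized the dictionaries for which contractive closed loops have positive measure.

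The negative results concern the whole state space and noise in every equation. On bounded regions the Jacobian bounds of \cite{hu} remain available, and prior knowledge that some coefficients vanish may restore robustness. Theorem~\ref{thm:monomial}(i) says that robustly contractive closed loops exist, not that a given plant can reach one by feedback. Deciding this, and characterizing general dictionaries when the norm may depend on the system, are left open.

\appendix

The following facts are standard; see \cite{bullo,davydov}. They hold on any finite-dimensional normed space.

\smallskip\noindent(F1) The function $\mu_V$ is convex, positively homogeneous and continuous. It satisfies $\mu_V(J)\le\|J\|_V$ and $\|e^{tJ}\|_V\le e^{t\mu_V(J)}$ for $t\ge0$. Every eigenvalue of $J$ has real part at most $\mu_V(J)$.

\smallskip\noindent(F2) A subgradient of $V$ at $v\ne0$ is a vector $p$ with $p^\top v=V(v)$ and $p^\top y\le V(y)$ for all $y$. The one-sided derivative $V'(v;y)$ is the maximum of $p^\top y$ over these $p$, and $\mu_V(J)=\sup_{v\ne0}V'(v;Jv)/V(v)$.

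\smallskip\noindent(F3) If $\mu_V(H)\le0$, then $\frac1t\int_0^te^{rH}dr$ converges, as $t\to\infty$, to the projection onto $\ker H$ along $\im H$, which is therefore nonexpansive. If $\Pi$ is a nonexpansive projection, the restriction of $\Pi J$ to $\im\Pi$ has logarithmic norm at most $\mu_V(J)$, because $v+t\Pi Jv=\Pi(v+tJv)$ there.

\smallskip\noindent(F4) If $F$ is contractive in $V$ with rate $\beta$, then solutions of $\dot x=FZ(x)+d$ with continuous disturbances $d,d'$ exist for all $t\ge0$ and satisfy
\[
V(x(t)-x'(t))\le e^{-\beta t}V(x(0)-x'(0))+\beta^{-1}\sup_{[0,t]}V(d-d') .
\]
A constant or periodic $d$ gives a unique constant or periodic solution, which attracts all the others.

Conversely, suppose that $|x(t)-x'(t)|\le Ce^{-\beta t}|x(0)-x'(0)|$ for any two solutions with the same continuous $d$, with $C$ and $\beta>0$ independent of $d$. Every $C^1$ curve is a solution for some $d$, so the variational equation along every such curve obeys the same bound. Approximating piecewise constant curves shows that, with $J=F\partial Z$,
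\[
V(v)=\sup e^{\beta(t_1+\dots+t_k)}\big|e^{t_kJ(y_k)}\cdots e^{t_1J(y_1)}v\big|
\]
is finite, where the supremum is over $k\ge0$, $t_i\ge0$ and $y_i\in\R^n$. Then $F$ is contractive in $V$ with rate $\beta$. This is the usual converse construction for linear differential inclusions \cite{molchanov}.

\end{document}
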